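# Count the Switches: The Exact Rate of Greedy Fictitious Play

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Fictitious Play chooses each stepsize by minimizing the duality gap along the best-response direction. We ask whether $T$ times its gap after $T$ iterations has a limit, and what that limit is. In a generic $m\times n$ zero-sum game without a pure equilibrium, the limit exists and is positive and finite from almost every start that is no worse than the best pure profile. No noise is needed. Averaged over starts near the equilibrium, the limit equals exactly $(m+n-3)D(A)$, where $D(A)$ is a mean absolute difference of the payoffs and is at most $1/2$ for payoffs in $[0,1]$. In large Gaussian games $D(A)\to2/\sqrt\pi$, which gives the scaling with the larger dimension observed by Markakis and Santorinaios. We also show that their guarantee for Almost Greedy Fictitious Play fails from some starts, and we prove it for most starts.

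## 1 Introduction

Fictitious Play moves a strategy profile toward a pair of pure best responses with a prescribed stepsize. Markakis and Santorinaios (2026) proposed to choose the stepsize by minimizing the duality gap. This method, Greedy Fictitious Play (GFP), can get stuck at a tie. They therefore imposed a floor $\delta$ on the stepsize and obtained Almost Greedy Fictitious Play (AGFP). Their $O(1/T)$ bound contains a condition-like number that they leave unestimated. Their experiments on Gaussian games suggest a gap of order $\max\{m,n\}/T$.

We ask a sharper question: *does $T$ times the gap converge, and can the limit be read off the game?*

A small example shows what kind of answer to expect. Take Matching Pennies, with the $2\times2$ identity matrix, and start at $x_0=y_0=(\frac34,\frac14)$. Then add a row of zeros and start at $x_0=(\frac38,\frac18,\frac12)$, $y_0=(\frac58,\frac38)$. At each tie, pick the best response that allows progress. Table 1 lists the gaps.

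| $t$ | 0 | 1 | 2 | 3 | $t\ge1$ |
|---|---|---|---|---|---|
| Matching Pennies | 1/2 | 1/3 | 1/5 | 1/7 | $1/(2t+1)$ |
| With a zero row | 1/2 | 2/5 | 2/7 | 2/9 | $2/(2t+3)$ |

*Table 1: Duality gaps of Greedy Fictitious Play.*

The extra row is never played, yet the limit doubles. Other starts in the second game give other limits. So the limit depends on the start, and unused strategies matter. Its average over starts nevertheless has a closed form.

### 1.1 Contributions

We consider games whose equilibrium $(x^*,y^*)$ is unique and not pure.

**The rate.** In a generic game, from almost every start no worse than the best pure profile, GFP never stalls. Its gap is $(c+o(1))/T$ for a constant $0<c<\infty$ (Theorems 1 and 3).

**The constant.** For a uniformly random start in a small sublevel set of the gap, the mean of $c$ is exactly $(m+n-3)D(A)$, where
$$D(A)=\sum_j y_j^*\sum_{i<k}x_i^*x_k^*|A_{ij}-A_{kj}|+\sum_i x_i^*\sum_{j<l}y_j^*y_l^*|A_{ij}-A_{il}|. \tag{1}$$
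The same constant gives the expected iteration count at every accuracy, with no error term (Theorem 2). In Gaussian games $D(A)\to2/\sqrt\pi$, and $c$ is typically of order $m+n$ (Theorem 5).

**The floor.** From most starts, AGFP reaches any gap $\epsilon\ge C\sqrt\delta$ in $O(1/\epsilon)$ iterations. Near the equilibrium the constants are polynomial in $m+n$ (Theorem 4). This guarantee cannot hold from all starts (Proposition 1).

The explicit constants concern starts near the equilibrium, and the size of that neighbourhood depends on the game. For distant starts we obtain the rate but no formula.

### 1.2 Related Work

Fictitious Play is due to Brown (1951), and Robinson (1951) proved its convergence. It can be very slow under adversarial tie-breaking (Daskalakis and Pan, 2014) and even without ties (Wang, 2025). Abernethy, Lazarsfeld and Wibisono (2026) obtain the rate $\Theta(T^{-1/k})$ for every integer $k\ge2$. Cloud, Wang and Kerr (2023) reach $O(1/T)$ on special classes of games by changing the response rule. Regularized methods such as that of Nemirovski (2004) have better worst-case bounds, and we do not propose GFP as a faster solver.

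Continuous Fictitious Play has gap $O(1/t)$ at time $t$ (Harris, 1998). That bound does not count best-response switches, and near the equilibrium each switch costs GFP one iteration. Van Strien (2011) showed that in generic completely mixed games the continuous dynamics induces a Hamiltonian flow with volume-preserving transition maps. The invariance in Lemma 5(a) is his, written here in coordinates that allow unused strategies. Ostrovski and van Strien (2011) study itineraries and ergodicity for $3\times3$ games. The flow can have elliptic islands, so our proofs must avoid assuming ergodicity.

Counting crossings as flux divided by volume is the idea behind the mean free path formula for billiards (see Chernov, 1997). We know of no earlier evaluation of this flux for games. We also need a separate argument far from the equilibrium, where line search departs from the continuous dynamics. On general nonsmooth convex functions, descent with exact line search can converge to a non-optimal point (Wolfe, 1975).

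## 2 Preliminaries

**Notation.** Let $A\in\mathbb R^{m\times n}$. The profiles form the set $\mathcal Z=\Delta_m\times\Delta_n$, of dimension $d=m+n-2$, with vertices $b_{ij}=(e_i,e_j)$. The duality gap is
$$\psi(x,y)=\max_i(Ay)_i-\min_j(A^\top x)_j .$$
We use this formula on all of $\mathbb R^{m+n}$, where it is convex and positively homogeneous. A pair $(i,j)$ attaining the maximum and the minimum is a *best-response pair*.

Throughout, the equilibrium $z^*=(x^*,y^*)$ is unique and not pure. Let $\gamma$ be the least nonzero absolute difference between two entries in a common row or column. Put
$$K_\epsilon=\{z\in\mathcal Z:\psi(z)\le\epsilon\},\qquad \mathcal Z_0=\{z\in\mathcal Z:\psi(z)\le\min_{i,j}\psi(b_{ij})\}.$$
Starting in $\mathcal Z_0$ prevents the greedy line search from jumping to a vertex and forgetting its start. A *tie hyperplane* is a subset of the affine hull of $\mathcal Z$ given by $(Ay)_i=(Ay)_k$ with $i\ne k$, or by $(A^\top x)_j=(A^\top x)_l$ with $j\ne l$.

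**Definition 1 (Generic game).** The game is *generic* if:

- (G1) the differences $A_{ij}-A_{kl}$, over ordered pairs of distinct positions, are pairwise distinct;
- (G2) different pairs of rows or columns have different tie hyperplanes.

Almost every matrix satisfies both conditions and has a unique equilibrium. Under (G1) all entries are distinct, so no tie hyperplane contains a vertex.

### 2.1 Fictitious Play with line search

Both algorithms choose a best-response pair $(i,j)$ at $z_{t-1}$ and set
$$z_t=(1-\eta_t)z_{t-1}+\eta_tb_{ij}.$$
Call the pair a *descent pair* if small positive steps strictly decrease $\psi$.

- **GFP** picks any descent pair and the smallest $\eta_t\in[0,1]$ minimizing $\psi(z_t)$. It *stalls* if there is no descent pair.
- **AGFP** breaks ties lexicographically and picks the smallest minimizer in $[\delta,1]$.

While $\eta_t<1$, define the *weights* $W_0=1$ and $W_t=W_{t-1}/(1-\eta_t)$. With $w_t=W_t-W_{t-1}$ and $Z_t=W_tz_t$, the update becomes
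$$Z_t=Z_{t-1}+w_tb_{ij},\qquad \eta_t=w_t/W_t .$$
We write $Z(W)$ for the linear interpolation with $Z(W_t)=Z_t$.

## 3 Greedy Fictitious Play

### 3.1 Convergence Analysis

We start with a single step. The constant part of $f$ below is Lemma 1 of Markakis and Santorinaios (2026).

**Lemma 1 (One step).** *Let $(i,j)$ be a best-response pair at $Z=Wz$, and let $f(w)=\psi(Z+wb_{ij})$. Let $\tau$ be the largest $w\ge0$ at which $(i,j)$ is still a best-response pair.*

*(a) The slope of $f$ is $A_{kj}-A_{il}$ wherever $(k,l)$ is the best-response pair. It is $0$ on $[0,\tau]$ and at least $\gamma$ afterwards.*

*(b) Each one-sided derivative of the gap $f(w)/(W+w)$ has the sign of the slope minus the gap. If $0<\psi(z)<\gamma$, the gap strictly decreases up to $\tau$ and strictly increases afterwards.*

*Proof.* We have $\tau<\infty$ because there is no pure equilibrium. The slope formula is immediate. Write $(X,Y)=Z+wb_{ij}$. The quantity $(AY)_i-(A^\top X)_j$ does not depend on $w$, so
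$$f(w)-f(0)=\big[\max_k(AY)_k-(AY)_i\big]+\big[(A^\top X)_j-\min_l(A^\top X)_l\big].$$
Both brackets are convex, nonnegative and zero at $w=0$. Their slopes are differences within a column or a row. This proves (a). Part (b) follows by differentiation and by convexity of the gap in $\eta$. ∎

The next lemma lets us discard degenerate iterates.

**Lemma 2 (Avoiding small sets).** *Let the game be generic and let $N$ have zero $(d-1)$-dimensional measure. For almost every $z_0\in\mathcal Z_0$, no run of GFP has $z_t\in N$ for any $t\ge1$.*

*Proof.* The gap strictly decreases, so $0<\eta_t<1$. Hence $z_t$ is a breakpoint of the line search and lies on a tie hyperplane $H_t$.

Fix $t$, the vertices used, and $H_1,\dots,H_t$. There are countably many such choices. The map $z_{s-1}\mapsto z_s$ from $H_{s-1}$ to $H_s$ is a central projection from a vertex lying on neither hyperplane. It is therefore a diffeomorphism where defined. So the points $z_1$ that lead to $N$ form a null subset of $H_1$. The lines joining this subset to the first vertex form a Lebesgue null set. ∎

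The main danger is a zigzag with infinitely many steps of finite total weight. The zero-sum structure allows this only along persistent ties.

**Lemma 3 (No zigzag).** *Consider infinitely many steps along best-response pairs, with any positive $w_t$ such that $\sum_t w_t<\infty$. For all large $t$, every strategy used infinitely often is a best response at $Z_t$.*

*Proof.* Let $Z_t=(X_t,Y_t)\to Z_\infty$. For large $t$, the remainder $(X',Y')=Z_\infty-Z_t$ is supported exactly on the strategies used infinitely often. Its two components have the same total mass $\rho>0$. By continuity these strategies are best responses at $Z_\infty$. The terms $X'^\top AY'$ cancel in the first equality below:
$$\rho\,\psi(Z_t)\ \ge\ X'^\top AY_t-X_t^\top AY'=X'^\top AY_\infty-X_\infty^\top AY'=\rho\,\psi(Z_\infty).$$
Lemma 1(a) gives $\psi(Z_t)\le\psi(Z_\infty)$. So the inequality is an equality, which means that $X'$ and $Y'$ are supported on best responses at $Z_t$. ∎

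**Theorem 1 (Convergence without noise).** *In a generic game, for almost every $z_0\in\mathcal Z_0$, every run of GFP is infinite and satisfies $\psi(z_t)\to0$.*

*Proof.* By Lemma 2 and (G2), we may assume that every iterate lies on at most one tie hyperplane. No iterate is then $z^*$, where both players have ties. If two rows are tied, the one with the larger entry in the best-response column has $\tau>0$. Column ties are symmetric, and a unique pair also has $\tau>0$. So a descent pair always exists.

Suppose the total weight is finite. An exact line search cannot use the same descent pair twice in a row. By Lemma 3, two fixed rows or two fixed columns are therefore tied at all late iterates. The line through two consecutive late iterates then lies in a tie hyperplane and contains a vertex. This is impossible, so $W_t\to\infty$.

Suppose now that $\psi(z_t)\downarrow\theta>0$. By Lemma 1(b), every slope of $\psi(Z(W))$ is smaller than the current gap. There are finitely many possible slopes, so eventually all slopes are at most $\theta$. Since $\psi(Z(W))-\theta W\ge0$, the pieces with slope below $\theta$ have finite total length.

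On the other pieces $\theta=A_{kj}-A_{il}$, and by (G1) this determines the pair $(i,j)$ in use. All other pairs thus receive finite total weight, so $z_t\to b_{ij}$. The pair $(i,j)$ is used infinitely often, so it is a best-response pair at $b_{ij}$. This gives $\theta=\psi(b_{ij})=0$, a contradiction. ∎

### 3.2 The Rate and Its Constant

Let $I,J$ be the supports of $x^*,y^*$, and let $\mathrm{val}$ be the value of the game. Every matrix game has a strictly complementary equilibrium (Goldman and Tucker, 1956). By uniqueness,
$$\alpha_i=\mathrm{val}-(Ay^*)_i>0\quad(i\notin I),\qquad \beta_j=(A^\top x^*)_j-\mathrm{val}>0\quad(j\notin J).$$
Define a linear map into a $d$-dimensional space by
$$L(x,y)=\big((Ay)_I \bmod \mathbf 1,\ (A^\top x)_J \bmod \mathbf 1,\ x_{I^c},\ y_{J^c}\big).$$
Let $\Omega$ be the cone of points $\omega=(u,v,p,q)$ in that space with $p,q\ge0$. The *lags* of $\omega$ are $g_i=\max u-u_i$ and $h_j=v_j-\min v$. Its *energy* is
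$$E(\omega)=\sum_{i\in I}x_i^*g_i+\sum_{j\in J}y_j^*h_j+\alpha^\top p+\beta^\top q .$$

**Lemma 4 (Local coordinates).** *There is $\epsilon_A\in(0,\gamma)$ such that on $K_{\epsilon_A}$ all best-response pairs lie in $I\times J$ and $\psi=E\circ L$. For $\epsilon\le\epsilon_A$, the map $L$ is an affine bijection from $K_\epsilon$ onto $\{\omega\in\Omega:E(\omega)\le\epsilon\}$.*

*Proof.* Take a neighbourhood $U$ of $z^*$ in the affine hull on which $x_I,y_J>0$ and all best-response pairs lie in $I\times J$. A point $z\in U$ is in $\mathcal Z$ exactly when $Lz\in\Omega$. For such a point, the identities
$$x^{*\top}Ay=\mathrm{val}+\beta^\top y_{J^c},\qquad x^\top Ay^*=\mathrm{val}-\alpha^\top x_{I^c}$$
give $\psi(z)=E(Lz)$. So $z^*$ is the only zero of $L$ in $U$. Hence $L$ is injective on the affine hull, and bijective by dimension.

The function $E$ is continuous, homogeneous and positive on $\Omega\setminus\{0\}$. For small $\epsilon$, both $K_\epsilon$ and the preimage of $\{E\le\epsilon\}$ therefore lie in $U$. ∎

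The cone $\Omega$ is the union of the *cells* $C_{ij}=\{g_i=h_j=0\}$ for $(i,j)\in I\times J$. Each cell is an orthant, whose $d$ coordinates are the remaining lags together with $p,q$. Coordinate changes between cells are integer matrices with integer inverses, so these coordinates define one volume on $\Omega$.

Moving in $C_{ij}$ along $Lb_{ij}$ fixes $p,q$ and gives
$$\dot g_k=A_{ij}-A_{kj},\qquad \dot h_l=A_{il}-A_{ij},\qquad \dot E=(A_{ij}-\mathrm{val})+(\mathrm{val}-A_{ij})=0. \tag{2}$$
Since $b_{ij}\ne z^*$, this velocity is nonzero. Thus some lag increases and some lag decreases, and every such line enters and leaves the cell in finite time. By Lemmas 1 and 4, a GFP step in $K_{\epsilon_A}$ moves $LZ_t$ exactly to the exit point.

The *walls* are the sets $C_{ij}\cap C_{kj}$ and $C_{ij}\cap C_{il}$. Their *speeds* are $|A_{ij}-A_{kj}|$ and $|A_{ij}-A_{il}|$. Let $\Sigma$ be the union of the walls of nonzero speed. On each wall, let $\mu$ be the speed times Lebesgue measure in the remaining $d-1$ coordinates. We scale $\mathrm{vol}$ and $\mu$ by a common factor so that $\int e^{-E}d\,\mathrm{vol}=1$.

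By (2), each wall in $\Sigma$ is an exit for one of its two cells and an entrance for the other, with the same speed on both sides. For $\sigma\in\Sigma$, let $\tau(\sigma)$ be the time needed to cross the cell entered, and let $S\sigma$ be the exit point. We ignore the null set of orbits that meet two walls at once.

**Lemma 5 (Flux).**

*(a) The map $S$ is a bijection preserving $\mu$ and $E$. Moving from $\sigma$ for time $s\in[0,\tau(\sigma))$ carries $\mu\otimes ds$ to $\mathrm{vol}$.*

*(b) For $r>0$, we have $\mathrm{vol}(E\le r)=r^d/d!$ and $\mu(E\le r)=D(A)\,r^{d-1}/(d-1)!$.*

*(c) Start from $\omega$ with weight $1$, and let $(\sigma_t,W_t)$ be the position and weight at the $t$-th crossing. For measurable $\phi\ge0$,*
$$\int_\Omega\sum_{t\ge1}\phi(\sigma_t,W_t)\,d\,\mathrm{vol}=\int_\Sigma\int_1^\infty\phi(\sigma,W)\,dW\,d\mu .$$

*Proof.* (a) Each cell is a disjoint union of parallel chords from its entrances to its exits. In time $ds$, a piece of wall sweeps a prism of volume $\mu\,ds$, and translation preserves that volume. The measure $\mu$ is the same seen from both sides of a wall.

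(b) On a cell, $E$ is linear with positive coefficients. So $C_{ij}\cap\{E\le r\}$ is a simplex, with volume proportional to $r^d/d!$ divided by the product of those coefficients. The product omits exactly $x_i^*$ and $y_j^*$. After our normalization the volume is therefore $x_i^*y_j^*r^d/d!$.

Deleting the coordinate $g_k$ also removes the coefficient $x_k^*$. So the facet $g_k=0$ has area $x_i^*x_k^*y_j^*r^{d-1}/(d-1)!$, and column walls are symmetric. Multiplying by the speeds and summing gives (1).

(c) As in (a), the map $\omega\mapsto(\sigma_1,W_1)$ carries $\mathrm{vol}$ to $\mu\otimes dW$ on
$$R=\{(\sigma,W):1<W<1+\tau(S^{-1}\sigma)\}.$$
The map $\widehat S(\sigma,W)=(S\sigma,W+\tau(\sigma))$ is injective and preserves $\mu\otimes dW$. Up to a null set, it sends $\Sigma\times(1,\infty)$ onto the complement of $R$. So the sets $\widehat S^kR$, $k\ge0$, are disjoint.

These sets cover $\Sigma\times(1,\infty)$ because $\sum_k\tau(S^{-k}\sigma)=\infty$ almost everywhere. That divergence follows from Poincaré recurrence for the finite invariant measure $e^{-E}\mu$. ∎

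We can now compute the constant. Write $G_j=\sum_{i<k}x_i^*x_k^*|A_{ij}-A_{kj}|$.

**Theorem 2 (Exact constant).** *Let $0<\epsilon_0\le\epsilon_A$ and let $z_0$ be uniform in $K_{\epsilon_0}$. Almost surely, GFP has a unique run, which is infinite and satisfies*
$$T\,\psi(z_T)\to c\in(0,\infty),\qquad \frac1T\sum_{t\le T}t\,\eta_t\to1. \tag{3}$$
*Moreover:*

*(a) $\mathbb E\,c=(m+n-3)\,D(A)$.*

*(b) For $\epsilon>0$, let $T_\epsilon$ count the $t\ge1$ with $\psi(z_t)\ge\epsilon$. Then*
$$\mathbb E[T_\epsilon\mid\psi(z_0)]=(m+n-3)\,D(A)\Big(\frac1\epsilon-\frac1{\psi(z_0)}\Big)^+ .$$

*(c) For $\theta>0$, we have $\Pr[c<\theta(m+n-3)]\le4\sum_jy_j^*e^{-G_j/(4\theta)}$.*

*Proof.* Put $\nu=e^{-E}\mu$ and $\mathbb Q=e^{-E}\mathrm{vol}$. By Lemma 5, the measure $\nu$ is $S$-invariant, $\nu(\Sigma)=D(A)$ and $\int\tau\,d\nu=1$.

By Birkhoff's theorem, the averages of $\tau$ along almost every orbit converge to $\bar\tau$, the conditional expectation of $\tau$ given the invariant sets. We have $0<\bar\tau<\infty$ almost everywhere. Extend $\bar\tau$ to $\Omega$ along chords. Then $W_T/T\to\bar\tau$, while $\psi(z_T)=E/W_T$ and $t\eta_t=w_t\,t/W_t$. This proves (3) with $c=E/\bar\tau$.

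(a) The dynamics commutes with dilations, so $c$ depends only on the direction $\omega/E(\omega)$. This direction has the same law under $\mathbb Q$ as under the uniform law on $\{E\le\epsilon_0\}$. Under $\mathbb Q$ it is independent of $E$, which has the Gamma law of shape $d$. Hence
$$\frac{\mathbb E\,c}{d-1}=\int\frac cE\,d\mathbb Q=\int\frac{d\mathbb Q}{\bar\tau}=\int\frac{\tau}{\bar\tau}\,d\nu=\nu(\Sigma)=D(A).$$

(b) Apply Lemma 5(c) with $\phi=\mathbf 1[E\in B,\ W\le E/\epsilon]$, for any Borel set $B\subset(0,\epsilon_0]$. By Lemma 5(b),
$$\int_B\mathbb E[T_\epsilon\mid E=r]\,\frac{r^{d-1}}{(d-1)!}\,dr=D(A)\int_B\Big(\frac r\epsilon-1\Big)^+\frac{r^{d-2}}{(d-2)!}\,dr .$$
So the integrands agree almost everywhere.

(c) Under $\mathbb Q$, the cell $C_{ij}$ has probability $x_i^*y_j^*$. Given the cell, the remaining lags are independent exponentials with rates $x_k^*$ and $y_l^*$. The exit time is therefore exponential with rate
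$$\lambda_{ij}=\sum_kx_k^*(\dot g_k)^-+\sum_ly_l^*(\dot h_l)^-\ \ge\ \frac12\sum_kx_k^*|A_{kj}-A_{ij}|\ \ge\ \frac{G_j}2 .$$
The first inequality uses $\dot E=0$, and the second is the triangle inequality.

Put $s=1/(2\theta)$. By Jensen's inequality,
$$\mathbb Q(\bar\tau>2s)=\int_{\bar\tau>2s}\bar\tau\,d\nu\le2\int(\bar\tau-s)^+d\nu\le2\int(\tau-s)^+d\nu=2\sum_{i,j}x_i^*y_j^*e^{-\lambda_{ij}s}.$$
The events $c<\theta(d-1)$ and $E\ge d-1$ are independent, and together they imply $\bar\tau>2s$. The second has probability at least $1/2$, because the median of this Gamma law exceeds $d-1$. ∎

Theorem 2 does not require genericity. For payoffs in $[0,1]$, each inner sum in (1) is at most $1/4$, so
$$\mathbb E\,c\le (m+n-3)/2 .$$
Matching Pennies, padded with strictly suboptimal strategies, attains this bound for all $m,n\ge2$. Sparse games can do much better. In cyclic Rock-Paper-Scissors with an odd number $n$ of actions, each row has one $+1$, one $-1$ and zeros elsewhere. There $\mathbb E\,c=4(n-1)(2n-3)/n^2<8$.

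**Theorem 3 (Last-iterate rate).** *In a generic game, for almost every $z_0\in\mathcal Z_0$, every run of GFP satisfies (3), with $c$ depending on the run.*

*Proof.* Let $N\subset\Sigma$ be the set where the orbit of $S$ is undefined or the averages of $\tau$ have no positive finite limit. This set is invariant under dilations and is $\mu$-null. By (G1) all walls have positive speed, so $N$ has zero $(d-1)$-dimensional measure.

By Theorem 1 and Lemma 2, from almost every start each run reaches an iterate $z_t\in K_{\epsilon_A}$ with $Lz_t\in\Sigma\setminus N$. The proof of (3) applies from that iterate on. ∎

## 4 Almost Greedy Fictitious Play

In this section the payoffs lie in $[0,1]$. We call a step with $\eta_t=\delta$ a *floor step*. Such steps perturb the orbit, but they usually preserve the measure in Lemma 5(c), so the count survives.

**Theorem 4 (The floor, for most starts).**

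*(a) Let $0<\epsilon\le\epsilon_0\le\epsilon_A/2$ and $0<\delta\le\epsilon_0/2$, and let $z_0$ be uniform in $K_{\epsilon_0}$. Then AGFP reaches gap at most $\epsilon$ within $T$ iterations with probability at least*
$$1-\frac{6\,d\,D(A)}{\epsilon T}-\frac{31\,d^2D(A)\,\delta}{\epsilon^2}.$$

*(b) Let the game be generic and let $z_0$ be uniform in $\mathcal Z_0$. For each $\zeta>0$ there is $C=C(A,\zeta)$ with the following property. Whenever $C\sqrt\delta\le\epsilon\le1/C$, AGFP reaches gap at most $\epsilon$ within $C/\epsilon$ iterations with probability at least $1-\zeta$.*

*Proof of (a).* Put $D=D(A)$, $\delta'=\delta/(1-\delta)$ and $r=(1+1/d)\epsilon_0$. Let
$$B=\{(\sigma,W):E(\sigma)\le r,\ 1<W\le r/\epsilon\}.$$
Note that $\delta\le1/4$ and $r+\delta\le\epsilon_A$. So a floor step from a point of $B$ stays in $K_{\epsilon_A}$.

Call a crossing $(\sigma,W)$ *safe* if all lags, except the three that vanish on its wall, exceed $4\delta W$. Payoff differences change at speed at most $1$. Two floor steps have total weight $((1-\delta)^{-2}-1)W\le4\delta W$, so no new best response appears within that weight.

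At a safe crossing in $B$, let $b$ and $b'$ be the vertices of the cell left and the cell entered. The lexicographic choice between them depends only on the wall.

- If AGFP picks $b'$, it takes the greedy step to $\widehat S(\sigma,W)$.
- If it picks $b$, it takes a floor step into the new cell and then a greedy step. It arrives at $\widehat S(\sigma',W)$, where $\sigma'=\sigma+\delta'WL(b-b')$.

In the second case $\sigma'$ lies on the same wall as $\sigma$. Indeed, at a row wall $L(b-b')$ changes only $v$, and the lags move by at most $2\delta'W<4\delta W$. Column walls are symmetric. All slopes in Lemma 1 are at most $1$, so $E(\sigma')\le E(\sigma)+\delta'W$.

The resulting map $\Theta$ on safe crossings is a translation on each wall at fixed $W$, followed by $\widehat S$. So $\Theta$ is injective, preserves $\mu\otimes dW$, and has image disjoint from $R$.

Let $P_1=(\sigma_1,W_1)$ be the first crossing of GFP. Set $P_{k+1}=\Theta(P_k)$ as long as $P_k$ is safe and in $B$. The disjointness argument of Lemma 5(c) gives
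$$\mathbb E\,\#\{k:P_k\in B'\}\le(\mu\otimes dW)(B')\cdot d!/\epsilon_0^d \tag{4}$$
for every measurable $B'$. For $B'=B$, the right side is at most $(1+1/d)^d\,dD/\epsilon\le3dD/\epsilon$. Let $M$ be the number of $P_k$ in $B$. We exclude four events.

1. *The first greedy step is shorter than the floor.* Then $W_1<1+\delta'$. By (4), the probability is at most $\delta'dD/\epsilon_0\le d^2D\delta/\epsilon^2$.
2. *Some $P_k\in B$ is unsafe.* On the simplex $\{E\le r\}$ in a wall, a coordinate with coefficient $a$ is at most $\ell$ on a fraction at most $(d-1)a\ell/r$. The lag coefficients sum to at most $2$. Taking $\ell=4\delta r/\epsilon$, the unsafe fraction of $B$ is at most $8d\delta/\epsilon$. By (4), the probability is at most $24d^2D\delta/\epsilon^2$.
3. *$M>\epsilon/(2d\delta)$.* By Markov's inequality, the probability is at most $6d^2D\delta/\epsilon^2$.
4. *$M\ge T/2$.* Likewise, the probability is at most $6dD/(\epsilon T)$.

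Outside these events, $P_{M+1}$ is an iterate of AGFP with index at most $2M+1\le T$. Since $\delta'r\le2\delta\epsilon_0$, its energy is at most $\epsilon_0+M\delta'r/\epsilon\le r$. It is not in $B$, so its weight exceeds $r/\epsilon$ and its gap is below $\epsilon$. ∎

*Proof of (b).* Consider the run of GFP that uses the lexicographic pair whenever that pair is a descent pair. For almost every start, the gap tends to zero, $z_0$ has no ties, and each later iterate lies on exactly one tie hyperplane.

We may also assume that no later iterate has gap equal to a difference of two entries. Indeed, by (G1) no linear piece of $\psi$ is constant on a tie hyperplane, so Lemma 2 applies. By Lemma 1(b), all one-sided derivatives that determine the run are then nonzero.

Fix such a start. Choose $t\ge1$ with $\psi(z_t)<\epsilon_0:=\epsilon_A/2$, and a weight $W_*\in(W_t,W_{t+1})$. Consider starts in a small neighbourhood $U$, and all small $\delta$. Through these $t+1$ steps, AGFP uses the same pairs and stops on the same hyperplanes. The only change is one extra floor step whenever the lexicographic pair is not a descent pair. That step makes the other pair the unique best-response pair.

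On $U$, the map $z_0\mapsto Z(W_*)$ is a composition of parallel projections onto hyperplanes and of maps $Z\mapsto Z+\delta'Wb$. So it is affine and continuous in $\delta$. At $\delta=0$ it is invertible, since each projection is along a vertex transversal to both its source and its target.

Hence $z_0\mapsto Z(W_*)/W_*$ carries Lebesgue measure on $U$ to a measure on $K_{\epsilon_0}$ whose density is bounded uniformly in small $\delta$. Restarting AGFP at $Z(W_*)/W_*$ does not change its later iterates.

Finitely many such sets $U$ cover all but a fraction $\zeta/2$ of $\mathcal Z_0$. By (a), there are constants $t_0,\Lambda$, independent of small $\delta$, such that the failure probability after $t_0+T$ iterations is at most
$$\frac\zeta2+\Lambda\Big(\frac1{\epsilon T}+\frac{\delta}{\epsilon^2}\Big).$$
Taking $C$ large completes the proof. ∎

The restriction to most starts is necessary.

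**Proposition 1 (Slow starts).** *Suppose some strategy lies outside the equilibrium supports. There are $a>0$ and $z_0\in K_{\epsilon_A/2}\setminus\{z^*\}$ such that, for all small $\delta$ and any tie-breaking, AGFP has $\psi(z_T)\ge\psi(z_0)/2$ for all $T\le a/\sqrt\delta$.*

*Proof.* Choose $z_0$ with $Lz_0=(0,0,p,q)$ small and nonzero. Let $\ell_t=\sum x_i^*g_i+\sum y_j^*h_j$, evaluated at $Lz_t$. In $K_{\epsilon_A}$, a greedy step multiplies both $\ell$ and $\psi$ by $1-\eta_t$, and a floor step adds at most $\delta$ to each. So for $t\le\epsilon_A/(2\delta)$, the run stays in $K_{\epsilon_A}$ and $\ell_t\le t\delta$.

Let $\rho$ be the least positive equilibrium probability. Every lag is at most $\ell_t/\rho$, and by (2) some lag decreases at speed at least $\gamma$. Hence
$$\eta_t\le\max\{\delta,\ \ell_{t-1}/(\gamma\rho)\}\le t\delta/(\gamma\rho).$$
Lemma 1(a) gives $\psi(z_t)\ge(1-\eta_t)\psi(z_{t-1})$, so $\psi(z_T)\ge(1-\delta T^2/(\gamma\rho))\,\psi(z_0)$. Take $a=\sqrt{\gamma\rho/2}$. ∎

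So no bound $\psi(z_T)\le C(1/T+\sqrt\delta)$, with $C$ independent of $\delta$, holds from every start. Theorem 1 of Markakis and Santorinaios (2026) therefore needs a restriction on the start. Their $\kappa_A$ is defined as a supremum, while their stepsize bound needs the corresponding infimum, which vanishes near ties.

## 5 Random Games

We now evaluate the constant for Gaussian payoffs. By symmetry assume $n\le m$.

**Theorem 5 (The effect of the dimension).** *Let $A$ have independent standard Gaussian entries, with $m\to\infty$ and $\sqrt m\log m=o(n)$.*

*(a) With probability tending to one, the equilibrium is not pure and a uniform start in $\mathcal Z$ lies in $\mathcal Z_0$, so Theorem 3 applies.*

*(b) $D(A)\to2/\sqrt\pi$ in probability.*

*(c) For $z_0$ uniform in $K_{\epsilon_A}$, both $c/(m+n)$ and $(m+n)/c$ are bounded in probability.*

*Proof.* Put $\rho=\sqrt{(\log m)/n}$, and let $\Phi$ be the normal distribution function.

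(a) Except with probability $(m+n)\Phi(1)^n$, every column has an entry above $1$ and every row has one below $-1$. All vertices then have gap at least $2$. For a uniform start,
$$\mathbb E\,\psi(z_0)\le\sqrt{2\log m}\ \mathbb E(\|x_0\|_2+\|y_0\|_2)=O(\rho)\to0 .$$

(b) We first show that the equilibrium is spread out. Playing uniformly gives $|\mathrm{val}|=O_P(\rho)$. With independent random signs $\varepsilon_i$, the symmetrization and contraction inequalities (Ledoux and Talagrand, 1991) give
$$\mathbb E\sup_{y\in\Delta_n}\Big|\frac1m\sum_i(Ay)_i^+-\frac{\|y\|_2}{\sqrt{2\pi}}\Big|\le4\,\mathbb E\max_j\Big|\frac1m\sum_i\varepsilon_iA_{ij}\Big|=O(\rho).$$
Since $(Ay^*)_i\le\mathrm{val}$ for all $i$, we get $\|y^*\|_2=O_P(\rho)$. The same argument for $-A^\top$ gives $\|x^*\|_2=O_P(\rho)$.

Let $F_j(s)=\sum_ix_i^*\mathbf 1[A_{ij}\le s]$. Then $G_j=\int F_j(1-F_j)\,ds$, while $\int\Phi(1-\Phi)\,ds=1/\sqrt\pi$. Let $M(s)$ be the matrix with entries $\mathbf 1[A_{ij}\le s]-\Phi(s)$. By Cauchy–Schwarz,
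$$\sum_jy_j^*\Big|G_j-\frac1{\sqrt\pi}\Big|\le\int\sum_jy_j^*|F_j(s)-\Phi(s)|\,ds\le\|x^*\|_2\|y^*\|_2\int\|M(s)\|_{\rm op}\,ds. \tag{5}$$

For independent centred entries, Latała (2005) bounds $\mathbb E\|M\|_{\rm op}$ by an absolute constant times
$$\max_i\Big(\sum_j\mathbb EM_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EM_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EM_{ij}^4\Big)^{1/4}.$$
Here this is $O\big(\sqrt m\,[\Phi(s)(1-\Phi(s))]^{1/4}\big)$, which is integrable in $s$. So (5) is $O_P(\sqrt m\log m/n)=o_P(1)$. The first term of (1) thus tends to $1/\sqrt\pi$, and the second is treated in the same way.

(c) The first claim follows from Theorem 2(a) and Markov's inequality. By (5), the bound in Theorem 2(c) tends in probability to $4e^{-1/(4\theta\sqrt\pi)}$, which vanishes as $\theta\to0$. This gives the second claim. ∎

**Comparison with the experiments.** Markakis and Santorinaios rescale their matrices to $[0,1]$. This divides the gap by the range of the entries, which is asymptotically $2\sqrt{2\log(mn)}$. In their normalization, our mean constant is asymptotic to
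$$\frac{m+n}{\sqrt{2\pi\log(mn)}} .$$
Up to the logarithm, this is the scaling with $\max\{m,n\}$ that they report. It appears even though the equilibrium uses at most $\min\{m,n\}$ strategies per player. As in Table 1, weight on unused strategies adds to the gap without lengthening the steps. Our formula concerns starts near the equilibrium, so it is not a theorem about their particular runs.

## 6 Discussion and Future Work

We return to Table 1. Both games have $D(A)=1/2$, so Theorem 2 gives the mean constants $1/2$ and $1$. Each further unused strategy adds another $1/2$.

Three questions remain. First, does $c/(m+n)$ converge to $2/\sqrt\pi$ in probability in Gaussian games, and is the same true from distant starts? Second, does the rate $1/T$ hold from almost every start when the equilibrium is not unique? Our invariant measure need not be finite in that case. Third, does Theorem 3 hold from a fixed pure start for almost every matrix? A proof would have to draw its randomness from the payoffs alone.
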